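# Refining Acceptance with Social Rankings: An Exact Condition under Coalitional Anonymity

Claude

*Autonomous unpublished manuscript*

## Abstract

A social ranking function turns a ranking of sets of arguments into a ranking of arguments. Bengel, Buraglio, Maly and Skiba showed that two axioms, Independence from the worst set and Pareto-efficiency, make the result refine the division into skeptically accepted, credulously accepted and rejected arguments. We replace these axioms by one strictly weaker axiom and prove a converse for functions that satisfy Coalitional anonymity. Such a function yields a refinement if and only if it satisfies Dominating set on all preorders. This holds for admissible, complete, grounded, preferred and semi-stable semantics, with any extension-ranking semantics that generalises the chosen semantics and respects conflicts. If the function also returns total rankings, it yields a refinement exactly when it is the lexicographic excellence operator up to the breaking of ties.

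## 1 Introduction

Extension-based semantics sort the arguments of a debate into three classes, depending on whether they occur in all, some or none of the extensions. Argument-ranking semantics draw finer distinctions, but often contradict this classification. Bengel et al. (2025) reconciled the two views by applying a *social ranking function* $\xi$ to an *extension-ranking semantics* $\tau$. They say that the resulting semantics $\xi_\tau$ satisfies *$\sigma$-Refinement* if it orders the three classes of the semantics $\sigma$ correctly.

Their main result is that $\sigma$-Refinement holds whenever $\tau$ generalises $\sigma$ and $\xi$ satisfies *Independence from the worst set* and *Pareto-efficiency*. As a necessary condition they propose a weaker axiom, *Dominating set*. They do so only for conflict-free and admissible semantics, and only on preorders that come from an argumentation framework. Moreover, the statement for admissible semantics needs a correction (Example 2). This leaves open which functions yield a refinement.

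In this paper, we answer the question for functions that satisfy *Coalitional anonymity*, a standard axiom due to Bernardi, Lucchetti, and Moretti (2019), which we adapt to partial preorders. Let $\sigma$ be admissible, complete, grounded, preferred or semi-stable semantics. Fix any $\tau$ that generalises $\sigma$ and ranks conflict-free sets above all others. For coalitionally anonymous $\xi$, Theorem 3 shows the following.

- $\sigma$-Refinement is equivalent to Dominating set on *all* preorders, whether or not they come from a framework.
- If $\xi$ returns total rankings, $\sigma$-Refinement holds exactly when $\xi$ makes every strict comparison made by the lexicographic excellence operator (lex-cel).
- If $\xi$ ties interchangeable elements, the two sufficient axioms of Bengel et al. are also necessary, and lex-cel is the only function that yields a refinement.

The difficulty is that Refinement constrains few inputs: there are only $2^{n^2}$ frameworks on $n$ arguments, but doubly exponentially many preorders on their subsets. We show that transitivity carries the constraints from two simple kinds of framework to every preorder.

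We also obtain results without anonymity. A single axiom, *Exclusive dominance*, is strictly weaker than the two known axioms together and is always sufficient (Theorems 1 and 2). For complete, grounded, preferred and semi-stable semantics, an independence assumption alone makes it necessary, provided Refinement is required for every $\tau$ that generalises $\sigma$ (Theorem 4).

Sections 2 and 3 give the background and the axioms, Section 4 contains the main results, and Section 5 discusses related work. The proofs for Section 3 are in the appendix.

## 2 Preliminaries

**Abstract Argumentation Frameworks.** An *argumentation framework* (AF) is a pair $F=(A,R)$ of a finite set of arguments and an attack relation $R\subseteq A\times A$ (Dung 1995). For $E\subseteq A$, let $E^+$ be the set of arguments attacked by $E$ and $E^-$ the set of its attackers. Let $\mathcal F(E)=\{x\mid \{x\}^-\subseteq E^+\}$.

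A set $E$ is *conflict-free* ($cf$) if $E\cap E^+=\emptyset$. A conflict-free set is *admissible* ($ad$) if $E\subseteq\mathcal F(E)$ and *complete* ($co$) if $E=\mathcal F(E)$. The least complete set is *grounded* ($gr$), the maximal ones are *preferred* ($pr$), and those with maximal $E\cup E^+$ are *semi-stable* ($sst$). We write $\sigma(F)$ for the extensions under $\sigma$. The sets $sk_\sigma(F)$, $cred_\sigma(F)$ and $rej_\sigma(F)$ contain the arguments that lie in all, at least one, and none of them.

**Definition 1.** An AF is *flat* if its set $N$ of unattacked arguments attacks all other arguments. A semantics $\sigma$ is *regular* if, in every flat AF, $N$ is an extension and every extension is a subset of $N$.

In a flat AF, the admissible sets are the subsets of $N$, and $N$ is the only complete set. Hence $ad$, $co$, $gr$, $pr$ and $sst$ are regular, and under the last four $N$ is the only extension.

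**Argument-ranking Semantics.** An *argument-ranking semantics* assigns to each AF $F$ a preorder $\succeq_F$ on its arguments. We write $\succ_F$ for the strict part and $\simeq_F$ for ties.

**Definition 2.** An argument-ranking semantics satisfies

- *$\sigma$-C* if $x\succ_F y$ whenever $x\in cred_\sigma(F)$ and $y\in rej_\sigma(F)$;
- *$\sigma$-sk-C* if $x\succ_F y$ whenever $x\in sk_\sigma(F)$ and $y\notin sk_\sigma(F)$;
- *$\sigma$-Refinement* if it satisfies both $\sigma$-C and $\sigma$-sk-C;
- *SC* if $x\succ_F y$ whenever $y$ attacks itself and $x$ does not.

**Extension-ranking Semantics.** An *extension-ranking semantics* $\tau$ assigns to each AF a preorder $\sqsupseteq^\tau_F$ on $\mathcal P(A)$ (Skiba et al. 2021). It satisfies *$\sigma$-generalisation* if the maximal sets are always exactly the $\sigma$-extensions. It *respects conflicts* if every conflict-free set is strictly above every set with a conflict. A preorder is *$\tau$-realisable* if it equals $\sqsupseteq^\tau_F$ for some $F$.

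The standard examples use four measures:
$$
\begin{aligned}
CF(E)&=R\cap (E\times E), & UD(E)&=E\setminus\mathcal F(E),\\
DN(E)&=\mathcal F^*(E)\setminus E, & UA(E)&=A\setminus(E\cup E^+).
\end{aligned}
$$
Here $\mathcal F^*(E)$ is the least $D\supseteq E$ with $\mathcal F(D)\setminus E^-\subseteq D$. The semantics $r\text{-}\sigma$ compares the following tuples.

| $r\text{-}ad$ | $r\text{-}co$ | $r\text{-}gr$ | $r\text{-}pr$ | $r\text{-}sst$ |
|---|---|---|---|---|
| $(CF,UD)$ | $(CF,UD,DN)$ | $(CF,UD,DN,E)$ | $(CF,UD,A\setminus E)$ | $(CF,UD,DN,UA)$ |

Equal tuples are tied. Otherwise the first differing component decides: the smaller value under inclusion is better, and the sets are incomparable if neither value contains the other.

Each $r\text{-}\sigma$ satisfies $\sigma$-generalisation (Skiba et al. 2021). By construction it respects conflicts and ranks admissible sets strictly above all others. Since $CF$, $UD$ and $DN$ are all empty exactly on complete sets, $r\text{-}sst$ also ranks complete sets strictly above all others.

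## 3 Social Ranking

A *social ranking function* $\xi$ assigns to every finite set $S$ and every preorder $\sqsupseteq$ on $\mathcal P(S)$ a preorder $\succeq_\sqsupseteq$ on $S$. In particular, its outputs are transitive. We call $\xi$ *total* if its outputs are total. The argument-ranking semantics $\xi_\tau$ maps $F$ to $\xi(\sqsupseteq^\tau_F)$.

Following Bengel et al. (2025), the *rank* $r(X)$ of a set $X$ is the largest $k$ for which there is a chain $X_1\sqsupset\dots\sqsupset X_k=X$. Thus the maximal sets have rank 1, and $X\sqsupset Y$ implies $r(X)<r(Y)$. Any function $u:\mathcal P(S)\to\mathbb R$ *induces* a total preorder in which smaller values are better. Its ranks are ordered exactly as the values of $u$.

Let $x_k$ be the number of sets of rank $k$ that contain $x$. *Lex-cel* compares the vectors $(x_1,x_2,\dots)$ lexicographically, preferring the larger one.

**Definition 3.** Let $x\ne y$, and let $Z$ range over the subsets of $S\setminus\{x,y\}$. We consider the following axioms.

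- *Pareto-efficiency.* If $r(Z\cup\{x\})\le r(Z\cup\{y\})$ for all $Z$, strictly for some $Z$, then $x\succ_\sqsupseteq y$.
- *Symmetry.* If $r(Z\cup\{x\})=r(Z\cup\{y\})$ for all $Z$, then $x\simeq_\sqsupseteq y$.
- *Independence from the worst set* (IWS). Let $w$ be the largest rank in $\sqsupseteq$. Suppose $\sqsupseteq'$ keeps the rank of every set of rank less than $w$ and gives all other sets rank at least $w$. Then $x\succ_\sqsupseteq y$ implies $x\succ_{\sqsupseteq'}y$.
- *Dominating set.* If some set containing $x$ is strictly above every set containing $y$, then $x\succ_\sqsupseteq y$.

Lex-cel clearly satisfies Symmetry, and Bengel et al. (2025) show that it satisfies the other three axioms.

Our next axiom looks only at the sets that separate two elements. Let $M(x,y)$ be the multiset of the ranks of the sets that contain $x$ but not $y$. It has $2^{|S|-2}$ entries.

**Definition 4 (Exclusive dominance).** A social ranking function satisfies *Exclusive dominance* if $\min M(x,y)<\min M(y,x)$ implies $x\succ_\sqsupseteq y$.

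In other words, $x$ must win if its best set without $y$ outranks every set that has $y$ without $x$.

**Theorem 1.** *IWS and Pareto-efficiency together imply Exclusive dominance, and Exclusive dominance implies Dominating set.*

The first implication cannot be reversed.

**Example 1.** Let $\xi^{tb}$ be lex-cel with ties broken by a fixed linear order on each $S$. Let $\xi^{ed}$ put $x\succeq y$ exactly when $x=y$ or $\min M(x,y)<\min M(y,x)$. Both are social ranking functions that satisfy Exclusive dominance. However, $\xi^{tb}$ violates IWS and $\xi^{ed}$ violates Pareto-efficiency.

A condition on all preorders can only be necessary for Refinement if the outputs on different preorders are linked. To express such a link, we define the *comparison table* of $(x,y)$ by
$$
T^{xy}_\sqsupseteq(Z,W)=\operatorname{sgn}\big(r(Z\cup\{x\})-r(W\cup\{y\})\big),\qquad Z,W\subseteq S\setminus\{x,y\}.
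$$

**Definition 5.** Consider preorders $\sqsupseteq,\sqsupseteq'$ on the same $\mathcal P(S)$ and distinct $x,y\in S$. A social ranking function satisfies *Pairwise independence* if
$$x\succeq_\sqsupseteq y\iff x\succeq_{\sqsupseteq'}y$$
whenever $T^{xy}_\sqsupseteq=T^{xy}_{\sqsupseteq'}$. It satisfies *Coalitional anonymity* if this equivalence holds whenever the two tables agree up to a permutation of the rows and a permutation of the columns.

The first axiom says that only comparisons between the sets separating $x$ from $y$ matter. The second adds that the other members of these sets are irrelevant. It is the axiom of Bernardi, Lucchetti, and Moretti (2019), worded here with ranks, with ties recorded, and with the sets of both elements permuted. Neither axiom requires different pairs of elements to be treated alike.

**Proposition 1.** *Let $a_1\le\dots\le a_m$ list $M(x,y)$ and let $b_1\le\dots\le b_m$ list $M(y,x)$. Lex-cel ties $x$ and $y$ if the lists are equal. Otherwise it prefers $x$ exactly when $a_i<b_i$ at the first difference. Moreover, every social ranking function that decides each pair from the signs of the numbers $a_i-b_i$ is coalitionally anonymous.*

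This covers lex-cel, $\xi^{tb}$ and $\xi^{ed}$. It also covers dual lex-cel, which uses the last difference, and *rank-wise dominance*, which puts $x\succeq y$ if $a_i\le b_i$ for all $i$. The latter condition is equivalent to $\sum_{j\le k}x_j\ge\sum_{j\le k}y_j$ for all $k$, so it is transitive.

## 4 Characterising Refinement via Social Rankings

We address two questions.

- **RQ1.** How little has to be assumed about $\xi$ to obtain $\sigma$-Refinement?
- **RQ2.** What does $\sigma$-Refinement force $\xi$ to do on arbitrary preorders?

### 4.1 Sufficient Conditions for Refinement

By Theorem 1 and Example 1, the next result strictly strengthens Theorems 2 and 3 of Bengel et al. (2025).

**Theorem 2.** *Let $\xi$ satisfy Exclusive dominance. Suppose that, in every AF, $\tau$ gives each $\sigma$-extension a smaller rank than each set that is not a $\sigma$-extension. Then $\xi_\tau$ satisfies $\sigma$-Refinement. In particular, this holds if $\tau$ satisfies $\sigma$-generalisation.*

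*Proof.* Suppose that $x$ is credulously accepted and $y$ is rejected, or that $x$ is skeptically accepted and $y$ is not. In both cases some extension contains $x$ but not $y$, and no extension contains $y$ but not $x$. Hence $\min M(x,y)<\min M(y,x)$, and so $x\succ_F y$. ∎

For instance, for such $\xi$ the single ranking $\xi_{r\text{-}sst}$ satisfies Refinement for $cf$, $ad$, $co$ and $sst$ simultaneously. It does so for $gr$ as well, because the grounded extension is $sk_{co}(F)$.

### 4.2 Necessary and Sufficient Conditions for Refinement

We can now state our main result.

**Theorem 3.** *Let $\sigma$ be regular, let $\tau$ satisfy $\sigma$-generalisation and respect conflicts, and let $\xi$ satisfy Coalitional anonymity. The following are equivalent.*

1. *$\xi_\tau$ satisfies $\sigma$-Refinement.*
2. *$\xi_\tau$ satisfies $\sigma$-C.*
3. *$\xi$ satisfies Dominating set.*
4. *$\xi$ satisfies Exclusive dominance.*

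*For $\sigma\in\{co,gr,pr,sst\}$, they are also equivalent to $\xi_\tau$ satisfying $\sigma$-sk-C. If $\xi$ is total, they are equivalent to*

5. *$\xi$ strictly prefers $x$ to $y$ whenever lex-cel does.*

*If $\xi$ satisfies Symmetry, whether or not it is total, (1)–(4) are equivalent to each of*

6. *$\xi$ satisfies IWS and Pareto-efficiency.*
7. *$\xi$ is lex-cel.*

The theorem applies to $\tau=r\text{-}\sigma$ for all $\sigma\in\{ad,co,gr,pr,sst\}$. Condition (3) mentions neither $\sigma$ nor $\tau$, so a coalitionally anonymous function works for all five semantics or for none.

We prove the theorem through five lemmas. The first does not need anonymity.

**Lemma 1.** *Under Pairwise independence, Dominating set implies Exclusive dominance.*

*Proof.* Suppose $\min M(x,y)<\min M(y,x)$ in $\sqsupseteq$. Let $X$ be a set of rank $\min M(x,y)$ that contains $x$ but not $y$. Give every set containing both $x$ and $y$ a value larger than all ranks, and give every other set its rank. In the induced preorder, $X$ is strictly above every set containing $y$, so $x$ is strictly preferred to $y$. The tables of $(x,y)$ and $(y,x)$ are unchanged. Hence $x\succ_\sqsupseteq y$. ∎

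For Lemmas 2 to 5, fix a coalitionally anonymous $\xi$ and a set $S$ with $n\ge2$ elements. Put $m=2^{n-2}$ and, if $n\ge3$, put $h=m/2$. For multisets of real numbers, $P+Q$ is the multiset union and $t^k$ consists of $k$ copies of $t$. We write $P<Q$ if every entry of $P$ is smaller than every entry of $Q$.

A *pattern* is a pair $(a,b)$ of multisets of $m$ real numbers each, with sorted entries $a_1\le\dots\le a_m$ and $b_1\le\dots\le b_m$. A preorder *exhibits* $(a,b)$ at $(x,y)$ if its table $T^{xy}$ equals the matrix $(\operatorname{sgn}(a_i-b_j))_{i,j}$ under some ordering of the rows and of the columns.

Every pattern is exhibited at every pair by some preorder: use the entries as values of the sets that separate $x$ from $y$, and take the induced preorder. By Coalitional anonymity, all preorders that exhibit the pattern at $(x,y)$ give the same relation between $x$ and $y$. We can therefore define the following terms.

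- The pattern *holds* at $(x,y)$ if these preorders give $x\succeq y$.
- It *holds strictly* at $(x,y)$ if they give $x\succ y$.
- It is *winning* if it holds strictly at every ordered pair of distinct elements.

If $(a,b)$ holds strictly at $(x,y)$, then $(b,a)$ does not hold at $(y,x)$. For total $\xi$ the converse is true as well.

Patterns cannot simply be chained, because the sets separating $x$ from $y$ differ from those separating $y$ from $z$. Transitivity takes the following form instead.

**Lemma 2.** *Let $x,y,z\in S$ be distinct, and let $P,Q,P',Q',U,V$ be multisets of size $h$. Suppose that one of the patterns*
$$(P+V,\;Q+U)\qquad\text{and}\qquad(P'+U,\;Q'+V)$$
*holds at $(x,y)$ and the other holds at $(y,z)$. Then $(P+P',Q+Q')$ holds at $(x,z)$, strictly if one of the two holds strictly. In particular, if $n\ge 3$ and both patterns are winning, then so is $(P+P',Q+Q')$.*

*Proof.* Exchanging $(P,Q,U)$ with $(P',Q',V)$ swaps the two patterns and preserves the conclusion. So we may assume that the first holds at $(x,y)$.

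Each subset of $\{x,y,z\}$ equals $X\cap\{x,y,z\}$ for exactly $h$ sets $X\subseteq S$. Distribute values over these sets as follows, and give the remaining sets arbitrary values.

| $X\cap\{x,y,z\}$ | $\{x\}$ | $\{y\}$ | $\{z\}$ | $\{x,y\}$ | $\{x,z\}$ | $\{y,z\}$ |
|---|---|---|---|---|---|---|
| values | $P$ | $U$ | $Q'$ | $P'$ | $V$ | $Q$ |

The induced preorder exhibits $(P+V,Q+U)$ at $(x,y)$, $(P'+U,Q'+V)$ at $(y,z)$, and $(P+P',Q+Q')$ at $(x,z)$. The claim follows since the output of $\xi$ is transitive. ∎

Argumentation will supply two kinds of pattern. A pattern is of *type I* if $\{a_1\}<b<\{a_2,\dots,a_m\}$, and of *type II* if $a<b$. All patterns of one type have the same sign matrix.

**Lemma 3.** *If the patterns of types I and II are winning, then every pattern with $a_1<b_1$ is winning.*

*Proof.* For $n=2$, such a pattern is of type II. Let $n\ge3$.

*Step 1.* We show that $(a,b)$ is winning if
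$$a=\{p\}+C+D,\quad b=C'+D',\quad \{p\}<b,\quad C'<C,\quad D<D',$$
where $|C|=h-1$ and $|D|=|C'|=|D'|=h$.

Choose $u$ with $p<u<b_1$, and choose $v$ larger than all entries. Put
$$P=\{p\}+C,\quad Q=C',\quad P'=D,\quad Q'=D',\quad U=u^h,\quad V=v^h.$$
Then $\{p\}<Q+U<C+V$, so $(P+V,Q+U)$ is of type I. Also $P'+U<Q'+V$, so $(P'+U,Q'+V)$ is of type II. Lemma 2 gives the claim.

In the remaining steps we normalise the pattern. The signs do not change if we shift all entries by a constant, or if we move entries of $a$ that are below $b_1$ to other values below $b_1$.

*Step 2.* We show that $(a,b)$ is winning if $a_2<b_1$. We may assume that $b_1=4$, that $a_1=a_2=0$, and that all other entries of $a$ are at least $3$. Split $a=P+P'$ into halves with one $0$ in each, and split $b=Q+Q'$ into arbitrary halves. Put $U=1^h$ and $V=2^h$. Step 1 applies, with $p=0$, to both patterns of Lemma 2:

- for $(P+V,Q+U)$, take $C=P-\{0\}$, $C'=U$, $D=V$ and $D'=Q$;
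- for $(P'+U,Q'+V)$, take $C=P'-\{0\}$, $C'=V$, $D=U$ and $D'=Q'$.

Hence $(a,b)$ is winning.

*Step 3.* Now let $a_1<b_1$. We may assume that $b_1=4$, that $a_1=0$, and that all other entries of $a$ are at least $3$. Split $a=P+P'$ and $b=Q+Q'$ into halves with $0\in P$.

If $h\ge2$, put $U=1^h$ and $V=2^h$. The pattern $(P+V,Q+U)$ is winning by Step 1, exactly as above. The pattern $(P'+U,Q'+V)$ is winning by Step 2, since $U$ supplies two entries below $\min(Q'+V)=2$.

If $h=1$, put $U=\{1\}$ and $V=\{v\}$ with $v$ larger than all entries. Then $(P+V,Q+U)$ is of type I. Step 1 applies to $(P'+U,Q'+V)$ with $p=1$, $C=\emptyset$, $C'=Q'$, $D=P'$ and $D'=V$.

In both cases $(a,b)$ is winning by Lemma 2. ∎

It remains to treat patterns whose best entries are tied. A pattern has *depth* $k$, where $0\le k<m$, if $a_i=b_i$ for all $i\le k$ and $a_{k+1}<b_{k+1}$. Exclusive dominance on $S$ says that all patterns of depth $0$ are winning. By Proposition 1, condition (5) on $S$ says that the patterns of every depth are winning. Positive depth requires $n\ge3$.

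**Lemma 4.** *If $\xi$ is total and all patterns of depth $0$ are winning, then the patterns of every depth are winning.*

*Proof.* Suppose not, and let $(a,b)$ be a non-winning pattern of least depth $k\ge1$. By totality, $(b,a)$ holds at some pair $(x,y)$. Let $z$ be a third element.

*Case 1: $k>h$.* Write $a=K+U$ and $b=K+V$, where $K$ consists of the $h$ smallest entries. Choose $s<t$, both larger than all entries. The pattern $(t^h+U,s^h+V)$ has depth $k-h$, so it is winning. Since $(K+V,K+U)$ holds at $(x,y)$, Lemma 2 shows that $(K+t^h,K+s^h)$ holds at $(x,z)$. But $(K+s^h,K+t^h)$ has depth $h<k$, so it holds strictly at $(z,x)$. This is a contradiction.

*Case 2: $k\le h$.* Let $K$ consist of the $k$ smallest entries. As $m-k\ge h$, we can write
$$a=K+Q_0+U,\qquad b=K+P_0+V,$$
with $|U|=|V|=h$ and $a_{k+1}\in U$. All entries of $P_0+V$ are at least $b_{k+1}$. Choose $\beta$ with $a_{k+1}<\beta<b_{k+1}$, and choose $t$ larger than all entries. Put
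$$P=K+P_0,\quad Q=K+Q_0,\quad P'=Q_0+t^k,\quad Q'=P_0+t^k,\quad U'=\beta^h.$$
These multisets have size $h$, and $P+P'=Q+Q'$. Call this common multiset $c$.

The pattern $(P+V,Q+U)=(b,a)$ holds at $(x,y)$. The three patterns
$$\pi_1=(P'+U,\,Q'+V),\quad \pi_2=(V+U,\,U'+V),\quad \pi_3=(P'+U',\,Q'+V)$$
have depth $0$ and are therefore winning. We apply Lemma 2 three times.

- From $(b,a)$ at $(x,y)$ and $\pi_1$ at $(y,z)$, the pattern $(c,c)$ holds strictly at $(x,z)$.
- From $\pi_2$ at $(z,x)$ and $(b,a)$ at $(x,y)$, the pattern $(P+V,Q+U')$ holds strictly at $(z,y)$. Here $V$ and $U'$ play the roles of $P'$ and $Q'$.
- From this last pattern at $(z,y)$ and $\pi_3$ at $(y,x)$, the pattern $(c,c)$ holds strictly at $(z,x)$.

The first and third conclusions contradict each other. ∎

**Lemma 5.** *If $\xi$ satisfies Symmetry and all patterns of depth $0$ are winning, then $\xi$ coincides with lex-cel on $S$.*

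*Proof.* By Symmetry, every pattern $(c,c)$ holds at every pair. So $\xi$ ties two elements whenever lex-cel does.

We show by induction on $k$ that the patterns of depth $k$ are winning. Let $(a,b)$ have depth $k\ge1$, put $p=a_1=b_1$, and choose $t$ larger than all entries. Split $a=P+P'$ and $b=Q+Q'$ into halves with $p\in P'$ and $p\in Q'$. Obtain $V$ from $P'$, and $U$ from $Q'$, by replacing one copy of $p$ with $t$.

Then $(P+V,Q+U)$ has depth $k-1$ and is winning. Moreover, $P'+U=Q'+V$, so $(P'+U,Q'+V)$ holds at every pair. By Lemma 2, $(a,b)$ is winning. Thus $\xi$ has all the ties and all the strict comparisons of lex-cel. Since lex-cel is total, the two coincide. ∎

*Proof of Theorem 3.* Theorem 1 and Lemma 1 give (3)⇔(4). Theorem 2 gives (4)⇒(1), and (1)⇒(2) is immediate.

For (2)⇒(4), take a finite set $S$ and distinct $x,y\in S$. Consider the frameworks
$$
\mathrm{Star}_x=\big(S,\{(x,z)\mid z\in S\setminus\{x\}\}\big),\qquad
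\mathrm{Loop}_{xy}=\big(S,\{(x,y),(y,y)\}\big).
$$
Both are flat, with $x$ unattacked and $y$ attacked. By regularity, $x$ is credulously accepted and $y$ is rejected. So (2) gives $x\succ y$ in both. Below, $Z$ ranges over the subsets of $S\setminus\{x,y\}$.

In $\mathrm{Star}_x$, the set $\{x\}$ is an extension and has rank 1. The sets $Z\cup\{y\}$ are not extensions, so their ranks exceed 1. They are conflict-free, whereas every $Z\cup\{x\}$ with $Z\neq\emptyset$ has a conflict. Since $\tau$ respects conflicts, its preorder exhibits a pattern of type I at $(x,y)$.

In $\mathrm{Loop}_{xy}$, all sets $Z\cup\{x\}$ are conflict-free and no set $Z\cup\{y\}$ is. So the preorder exhibits a pattern of type II at $(x,y)$.

As $x$ and $y$ were arbitrary, both types are winning, and Lemma 3 gives (4).

If $\sigma\in\{co,gr,pr,sst\}$, then in both frameworks $x$ is skeptically accepted and $y$ is not. The same argument then derives (4) from $\sigma$-sk-C, which in turn follows from (1).

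For total $\xi$, Lemma 4 gives (4)⇒(5), and Proposition 1 gives (5)⇒(4). Under Symmetry, Lemma 5 gives (4)⇒(7). Lex-cel satisfies (6), and Theorem 1 gives (6)⇒(4). ∎

For Pareto-efficient functions in this class, IWS can be replaced by a single comparison for each set of arguments.

**Corollary 1.** *Let $\sigma$, $\tau$ and $\xi$ be as in Theorem 3, and let $\xi$ be Pareto-efficient. Then $\xi_\tau$ satisfies $\sigma$-Refinement if and only if every finite $S$ with $|S|\ge3$ contains distinct $x,y$ such that $\xi_\tau$ gives $x\succeq y$ in $\mathrm{Star}_x$.*

*Proof.* Necessity follows from $\sigma$-C. For sufficiency, Pareto-efficiency makes type II winning. By Lemma 3 and Theorem 2, it remains to show that type I is winning. For $|S|=2$ the types coincide, so let $|S|\ge3$.

By assumption, a type I pattern $(a,b)$ holds at some pair $(x,y)$. Split $a=P+V$ and $b=Q+U$ into halves. Put $Q'=U$, and obtain $P'$ by lowering all entries of $V$ by some $\varepsilon$ with $0<\varepsilon<a_2-b_m$. The pattern $(P'+U,Q'+V)$ is winning by Pareto-efficiency, and $(P+P',Q+Q')$ is again of type I.

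By Lemma 2, type I holds strictly at $(x,z)$ and at $(z,y)$ for every third element $z$. Every ordered pair is reached from $(x,y)$ by a non-empty sequence of such replacements. Hence type I is winning. ∎

The theorem of Bengel et al. (2025) guarantees Refinement for *every* $\tau$ that satisfies $\sigma$-generalisation. For this stronger conclusion, Pairwise independence is enough to obtain a converse.

**Theorem 4.** *Let $\sigma\in\{co,gr,pr,sst\}$, and let $\xi$ satisfy Pairwise independence. Then $\xi_\tau$ satisfies $\sigma$-Refinement for every $\tau$ with $\sigma$-generalisation if and only if $\xi$ satisfies Exclusive dominance, or equivalently Dominating set.*

*Proof.* By Theorems 1 and 2 and Lemma 1, only the necessity of Exclusive dominance remains. Suppose $\min M(x,y)<\min M(y,x)$ in a preorder $\sqsupseteq$ on $\mathcal P(S)$. Let $X$ be a set of rank $\min M(x,y)$ that contains $x$ but not $y$.

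The AF $F=(S,X\times(S\setminus X))$ is flat, and $X$ is its only extension. Let $\sqsupseteq'$ be induced by giving $X$ the value $0$ and every other set its rank in $\sqsupseteq$. Let $\tau$ return $\sqsupseteq'$ on $F$ and agree with $r\text{-}\sigma$ on all other AFs. Then $\tau$ satisfies $\sigma$-generalisation, so $x\succ_{\sqsupseteq'}y$. The two preorders have the same tables for $(x,y)$ and $(y,x)$. Hence $x\succ_\sqsupseteq y$. ∎

### 4.3 The Role of the Assumptions

Without an independence assumption, Dominating set is not necessary, even on realisable preorders.

**Example 2.** *Plurality* puts $x\succeq y$ if $x_1\ge y_1$. When $\tau$ satisfies $\sigma$-generalisation, it counts the extensions containing each argument, so it yields $\sigma$-Refinement. Now let $F=(\{x,y\},\{(y,y),(y,x)\})$. Under $r\text{-}ad$ we have
$$\emptyset\sqsupset\{x\}\sqsupset\{y\}\sqsupset\{x,y\}.$$
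Dominating set requires $x\succ y$, but plurality ties the two arguments.

This contradicts Theorem 6 of Bengel et al. (2025), which derives Dominating set on $r\text{-}ad$-realisable preorders from $ad$-C alone. Its proof misses the case in which $y$ attacks itself. Adding SC repairs the statement, turns it into an equivalence and extends it to two more semantics.

**Theorem 5.** *Let $\sigma\in\{ad,co,pr\}$. A social ranking function $\xi$ satisfies Dominating set on all $r\text{-}\sigma$-realisable preorders if and only if $\xi_{r\text{-}\sigma}$ satisfies $\sigma$-C and SC.*

*Proof.* Fix an AF. It suffices to show that the premise of Dominating set holds for $(x,y)$ exactly when the premise of $\sigma$-C or of SC does.

If $x$ is credulously accepted and $y$ is rejected, then $x$ lies in an admissible set and $y$ lies in none. That set is strictly above every set containing $y$. If $y$ attacks itself and $x$ does not, then $\{x\}$ is strictly above every set containing $y$.

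Conversely, let $X\ni x$ be strictly above every set containing $y$. Then $y\notin X$, and $y$ is rejected because it lies in no maximal set. From $X\sqsupset\{y\}$ we get $CF(X)\subseteq CF(\{y\})\subseteq\{(y,y)\}$, so $X$ is conflict-free. If $y$ attacks itself, the premise of SC holds. Otherwise $CF(X)=CF(\{y\})$, so $UD(X)\subseteq UD(\{y\})\subseteq\{y\}$. Then $X$ is admissible, and the premise of $\sigma$-C holds. ∎

In Theorem 3, Coalitional anonymity cannot be weakened to Pairwise independence.

**Example 3.** Let $\xi$ prefer the element whose singleton has the smaller rank, and use lex-cel when these ranks are equal. It is total and satisfies Symmetry and Pairwise independence.

Under $r\text{-}ad$, a credulously accepted $x$ has $r(\{x\})\le2$, because only admissible sets can be strictly above $\{x\}$. A rejected $y$ has $r(\{y\})\ge2$. If the ranks are equal, lex-cel prefers $x$. As $sk_{ad}(F)$ is always empty, $\xi_{r\text{-}ad}$ satisfies $ad$-Refinement.

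Yet $\xi$ violates Dominating set. It prefers $y$ to $x$ when $\{x,z\}$ comes first, $\{y\}$ comes second, and all other subsets of $\{x,y,z\}$ are tied last.

Nor can we drop the assumption that $\tau$ respects conflicts.

**Example 4.** Let $\tau$ have two levels, the $\sigma$-extensions and the rest. On such preorders rank-wise dominance agrees with plurality, so it yields $\sigma$-Refinement. It is coalitionally anonymous, but it violates Exclusive dominance when $M(x,y)=\{1,3\}$ and $M(y,x)=\{2,2\}$.

Finally, $\xi^{ed}$ shows that totality cannot be dropped for condition (5), and $\xi^{tb}$ shows that Symmetry cannot be dropped for conditions (6) and (7).

## 5 Related Work

The closest work is that of Bengel et al. (2025), to whom the setting, the notion of rank and Dominating set are due. Our proof of Theorem 1 adapts the truncation argument of their Theorem 1. Our star framework resembles the one with which they show that $cf$-C conflicts with super-majority axioms. For conflict-free semantics, which is not regular, they prove that $\xi_{r\text{-}cf}$ satisfies $cf$-C exactly when $\xi$ satisfies Dominating set on realisable preorders, where $r\text{-}cf$ compares sets by $CF$ alone.

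Lex-cel has several characterisations on total preorders. Bernardi, Lucchetti, and Moretti (2019) use neutrality, Coalitional anonymity, monotonicity and IWS. Aleandri, Fritz, and Moretti (2025) use Symmetry, Coalitional anonymity, IWS and strict desirability, which corresponds to Pareto-efficiency. The implication (6)⇒(7) is therefore the analogue of their theorem. What is new here is that (6) and (7) follow from Refinement, or from Dominating set. Suzuki, Aleandri, and Moretti (2025) give another characterisation based on IWS and also study plurality. Suzuki and Horita (2024; 2025) avoid IWS, using consistency across variable domains of coalitions in one case and sabotage-proofness on linear orders in the other. These results concern axioms imposed on a whole domain of rankings, whereas Refinement constrains only the realisable ones.

Some of our ideas have classical counterparts. Exclusive dominance compares only where two options differ, as does the discrimin order of Dubois, Fargier, and Prade (1996). Moving a comparison from one pair to another through a third element follows the proof of Arrow's theorem (Arrow 1963). The emergence of a lexicographic rule from ordinal invariance and anonymity parallels the leximin and leximax theorem of d'Aspremont and Gevers (1977), which additionally assumes separability and a Pareto axiom.

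## 6 Conclusion

We have shown that Exclusive dominance alone guarantees Refinement. For coalitionally anonymous functions and the five standard extension-ranking semantics, it is also necessary and coincides with Dominating set. Among the total functions in this class, only the treatment of lex-cel's ties remains free.

Our converses rely on an invariance assumption, and Examples 2 and 3 show that they fail without it. It remains open which pairwise independent functions yield a refinement for one fixed $r\text{-}\sigma$. A natural first case is that of functions sensitive to the sizes of sets, such as those of Algaba et al. (2021).

## Appendix: Social Ranking

*Proof of Theorem 1.* Suppose $k=\min M(x,y)<\min M(y,x)$ in $\sqsupseteq$. Let $\sqsupseteq'$ be induced by $u(X)=\min(r(X),k+1)$. The ranks occurring in $\sqsupseteq$ form an initial segment of the positive integers that contains $k+1$. So $u$ is the rank function of $\sqsupseteq'$, and its largest value is $k+1$.

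In $\sqsupseteq'$, every set containing $y$ but not $x$ has rank $k+1$, and some set containing $x$ but not $y$ has rank $k$. Pareto-efficiency gives $x\succ_{\sqsupseteq'}y$. Applying IWS from $\sqsupseteq'$ to $\sqsupseteq$ gives $x\succ_\sqsupseteq y$.

For the second claim, let $X\ni x$ be strictly above every set containing $y$. Then $y\notin X$, and $\min M(x,y)\le r(X)<\min M(y,x)$. ∎

*Proof of Proposition 1.* Sets containing both elements contribute equally to $x_k$ and $y_k$. So $x_k-y_k$ is the multiplicity of $k$ in $M(x,y)$ minus its multiplicity in $M(y,x)$. This gives the description of lex-cel.

Next, $a_i<b_i$ holds exactly when there are $i$ entries of $M(x,y)$ and $m-i+1$ entries of $M(y,x)$ such that each of the former is smaller than each of the latter. This says that the table has an all-negative submatrix with $i$ rows and $m-i+1$ columns, a property invariant under permutations of rows and columns. The case $b_i<a_i$ is symmetric. ∎

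*Verification of Example 1.* The function $\xi^{tb}$ satisfies Exclusive dominance by Proposition 1. Let $S=\{x,y\}$, with ties broken in favour of $x$. If $\emptyset$ comes first and all other sets are tied, then $x\succ y$. Splitting the worst class so that $\{y\}$ alone comes second gives $y\succ x$, which violates IWS.

For $\xi^{ed}$ we check transitivity. Let $x\succ y$ and $y\succ z$, so that the three elements are distinct. Among the sets that contain some but not all of $x,y,z$, consider any set of least rank. It cannot contain $y$ without $x$, since $x\succ y$. It cannot contain $z$ without $y$, since $y\succ z$. So every such set contains $x$ but not $z$, and therefore $x\succ z$.

Finally, let $S=\{x,y,z\}$, with $\{y\}$ alone at rank 2 and all other sets at rank 1. Pareto-efficiency requires $x\succ y$, but $\xi^{ed}$ leaves the two incomparable. ∎
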